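\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\BG}{\mathcal{BG}}

\title{Beta-Gamma processes, the Markov--Krein identity\\
and samples of non-integer size\thanks{\emph{AMS subject classifications.}
Primary 60G57; secondary 60E07, 62F15, 44A15.
\emph{Keywords and phrases.} Beta-gamma process, Dirichlet process,
Gindikin set, Markov--Krein identity, quasi-Bernoulli law.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
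\maketitle

\begin{quote}\small
James extended the Markov--Krein identity for a Dirichlet process with total
mass $\theta$ to Cauchy--Stieltjes transforms of any order $q>0$. His formula
uses an auxiliary sample of integer size $n>q-\theta$. This paper determines
which real numbers $c>0$ can take the place of $n$. The formula holds, with a
probability law in the role of the sample, for every base measure and every
$\R^d$-valued integrand with a finite logarithmic moment, if and only if
$c\in\{1,\ldots,d-1\}\cup[d,\infty)$. When $q-\theta$ lies in this set, the
transform of order $q$ is therefore the Markov--Krein exponential multiplied by
the transform of order $q-\theta$ of a probability law. As a special case we
settle the existence problem of Hitczenko and Letac for quasi-Bernoulli laws of
real order, for all Dirichlet parameters. The proof rests on a sum of squares
identity for hyperplane arrangements in general position.
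\end{quote}

\section{Introduction}

Fix $\theta>0$ and a probability measure $H$, possibly with atoms, on a Polish
space $\yy$. Write $\cD(dP|\theta H)$ for the law of the Dirichlet process $P$
with shape $\theta H$ [Ferguson (1973)]. One may take $P=\mu_\theta/T$, where
$\mu_\theta$ is a gamma process with shape $\theta H$ and law
$\mathcal G(d\mu|\theta H)$. The total mass $T$ is independent of $P$.
Throughout, $g:\yy\to\R^d$ is a measurable function such that
\begin{equation}\label{gcond}
\int_\yy\log(1+|g(y)|)\,H(dy)<\infty .
\end{equation}
This is the condition under which $\int|g|\,dP$ is almost surely finite [Feigin
and Tweedie (1989)], so the vector of linear functionals $P(g)=\int g\,dP$ is
defined. Its law is characterized by the \emph{Markov--Krein}, or
\emph{Cifarelli--Regazzini}, identity
\begin{equation}\label{MK}
\int(1+is\cdot P(g))^{-\theta}\,\cD(dP|\theta H)=e^{-\psi(s)},\qquad
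\psi(s)=\int_\yy\log(1+is\cdot g(y))\,\theta H(dy),
\end{equation}
for $s\in\R^d$ [see Cifarelli and Regazzini (1990), Diaconis and Kemperman (1996)
and Tsilevich, Vershik and Yor (2001)].

In \eqref{MK} the order of the transform equals the total mass. Other orders
$q>0$ were treated analytically by Lijoi and Regazzini (2004), who used contour
integrals when $q>\theta$. James (2003, 2005) gave a probabilistic treatment
based on the beta-gamma process $\mu_{\theta,\theta-q}$, whose law is
\[
\BG(d\mu|\theta H,\theta-q)
=\frac{\Gamma(\theta)}{\Gamma(q)}\,T^{q-\theta}\,\mathcal G(d\mu|\theta H).
\]
Let $\cB(du|a,b)$ denote the beta law. The main theorem of that work [James
(2003, Theorem 4.1); James (2005, Theorem 2.1 and Remark 2.3)] states that, for
each integer $n\ge0$ with $\theta+n-q>0$,
\begin{equation}\label{James}
\begin{split}
\int(1+is\cdot P(g))^{-q}\,\cD(dP|\theta H)
&=\int e^{-is\cdot\mu(g)}\,\BG(d\mu|\theta H,\theta-q)\\
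&=\int_0^1e^{-\psi(us)}\,
\E\Big[\prod_{j=1}^n\frac1{1+ius\cdot g(Y_j)}\Big]\,\cB(du|q,\theta+n-q).
\end{split}
\end{equation}
Here $Y_1,\ldots,Y_n$ are iid $P$ given $P$. For non-atomic $H$ the expectation
is a sum over the partitions of $\{1,\ldots,n\}$ with Ewens weights. For $n\ge1$
it can also be written as $\E(1+ius\cdot N_n)^{-n}$, where
$N_n=\sum_jD_jg(Y_j)$ and the weights $(D_1,\ldots,D_n)$ are uniform on the
simplex and independent of the sample.

The parameters $\theta$ and $q$ in \eqref{James} are real, while $n$ counts
observations. We ask whether this restriction is needed. Given a real $c>0$ and
$0<q\le\theta+c$, is there a random vector $N$ in $\R^d$ such that
\begin{equation}\label{real}
\int(1+is\cdot P(g))^{-q}\,\cD(dP|\theta H)
=\int_0^1e^{-\psi(us)}\,\E(1+ius\cdot N)^{-c}\,\cB(du|q,\theta+c-q)
\end{equation}
for all $s\in\R^d$? We read $\cB(du|q,0)$ as the point mass at $1$. The case of
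most interest is $q>\theta$ and $c=q-\theta$. The beta integral then disappears,
and \eqref{real} becomes the factorization
\begin{equation}\label{factor}
\int(1+is\cdot P(g))^{-q}\,\cD(dP|\theta H)
=e^{-\psi(s)}\;\E(1+is\cdot N)^{-(q-\theta)} .
\end{equation}

The closest earlier work is that of Hitczenko and Letac (2014). They proved
\eqref{factor} when $c=q-\theta$ is an integer, and called the law of $N$
\emph{quasi-Bernoulli} when $P(g)$ is a Dirichlet$(a_0,\ldots,a_d)$ vector. They
then asked about real $c$. For $a_0=\cdots=a_d=1$ they computed the candidate
signed measure and found that it is positive exactly when $c$ is an integer or
$c>d$ (their Theorem 4.3). They left general parameters open, even for $d=1$.
Related work in other directions includes James, Lijoi and Pr\"unster (2008) on
the two-parameter Poisson--Dirichlet process, Dolera and Favaro (2026) on the
mean and variance, and Mergny (2026) on convolutions of laws of Dirichlet means.

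\subsection{Preliminaries and outline}

For $d\ge1$ put
\[
\Lambda_d=\{1,\ldots,d-1\}\cup[d,\infty).
\]
Our main result is Theorem \ref{main}. It shows that if $c\in\Lambda_d$, then
\eqref{real} has a solution $N$ for every $\theta$, every $H$ and every
$g:\yy\to\R^d$ satisfying \eqref{gcond}. If $c\notin\Lambda_d$, then for every
$\theta$ there is no solution when $g$ takes exactly $d+1$ affinely independent
values, each with positive probability. Thus the threshold found by Hitczenko and
Letac for the uniform law on a simplex holds for all Dirichlet vectors. It
remains sufficient however many values $g$ takes, because only the dimension of
the range matters. Sets of the form $\Lambda_d$ are familiar from Gindikin's
(1975) theorem on the shape parameters of Wishart laws.

The approach is as follows. An exponential change of measure reduces \eqref{real}
to a question about a fixed probability measure on $\R^d$: is the $c$-th power of
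its transform of order $1$ a transform of order $c$? For $d<c<d+1$ we expand the
candidate density in a binomial series with positive coefficients. Each term is
the expectation of an alternating sum of rational integrals. The central step is
to show that this alternating sum is the integral of a square.

We use the following notation. The law of $Z$ is $\law(Z)$. The variable $T_a$ is
gamma with shape $a$ and scale $1$, and $U_{a,b}$ is beta$(a,b)$, with
$U_{a,0}=1$. Distinct variables on the same side of a distributional identity are
independent. In this notation $\law(\mu_{\theta,\theta-q})=\law(T_qP)$. Powers
and logarithms are principal values.

Section 2 contains the reduction and the obstruction for $c\notin\Lambda_d$.
Section 3 proves the sum of squares identity, and Section 4 applies it to real
powers. Section 5 contains the main theorem. Section 6 gives its consequences for
quasi-Bernoulli laws, for the whole beta-gamma process and for the two-parameter
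process.

\section{Some results for Cauchy--Stieltjes transforms}

For a random vector $X$ in $\R^d$ and $c>0$, define
\[
S_c[X](s)=\E(1+is\cdot X)^{-c}=\E\,e^{-is\cdot T_cX},\qquad s\in\R^d .
\]
The following facts are standard [compare Hitczenko and Letac (2014, Theorem
2.1)].

\begin{prop}\label{basic}
Let $a,b,c>0$.
\begin{enumerate}
\item[(i)] The function $S_c[X]$ determines $\law(X)$.
\item[(ii)] If $S_c[X_k]$ converges pointwise to a function that is continuous at
$0$, then $X_k$ converges in law to some $X$, and the limit function is $S_c[X]$.
\item[(iii)] $S_a[X]\,S_b[X']=S_{a+b}[U_{a,b}X+(1-U_{a,b})X']$, with $X$, $X'$ and
$U_{a,b}$ independent.
\end{enumerate}
\end{prop}

\begin{proof}
The function $w\mapsto\E(w+is\cdot X)^{-c}$ is holomorphic for $\Re w>0$, and it
equals $w^{-c}S_c[X](s/w)$ for $w>0$. It is therefore determined by $S_c[X]$. At
$w=1+it$ it is the characteristic function of $(T_c,T_cX)$, which proves (i).

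In (ii), L\'evy's theorem shows that $(T_cX_k)$ is tight. Since
$\Pr(T_c>1)\Pr(|X_k|>x)\le\Pr(|T_cX_k|>x)$, the sequence $(X_k)$ is tight as
well. All its limit points have the same transform, so (i) applies.

Statement (iii) follows from the independence of $T_a+T_b$ and $T_a/(T_a+T_b)$.
\end{proof}

The next identity identifies the transform that $N$ must have. For finite $\yy$
it is the Euler transformation of Dirichlet averages [Carlson (1977)]. We derive
it from the exponential change of measure for gamma variables, as used by Lo and
Weng (1989) and James (2003).

\begin{prop}\label{euler}
If $g$ satisfies \eqref{gcond} and $c\ge0$, then
\begin{equation}\label{eulereq}
S_{\theta+c}[P(g)](s)=e^{-\psi(s)}\;
\E\Big[\Big(\int_\yy\frac{P(dy)}{1+is\cdot g(y)}\Big)^{c}\,\Big].
\end{equation}
\end{prop}

\begin{proof}
Let $G_0,\ldots,G_k$ be independent gamma variables with shapes $a_j>0$ summing
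to $\theta$. For $f_0,\ldots,f_k>0$, rescaling each variable gives
\[
\E\Big[e^{-\sum_j(f_j-1)G_j}\Big(\sum_jG_j\Big)^c\Big]
=\prod_jf_j^{-a_j}\;\E\Big(\sum_jG_j/f_j\Big)^c .
\]
Write $G_j=TP_j$ with $T=\sum_jG_j$, and integrate out $T$. Both sides acquire
the factor $\Gamma(\theta+c)/\Gamma(\theta)$, and we obtain
\begin{equation}\label{eulerfin}
\E\Big(\sum_jP_jf_j\Big)^{-\theta-c}
=\prod_jf_j^{-a_j}\;\E\Big(\sum_jP_j/f_j\Big)^c .
\end{equation}
By analytic continuation this holds whenever all $\Re f_j>0$. This proves
\eqref{eulereq} for simple $g$. In general, take simple $g_k\to g$ with
$|g_k|\le|g|$. Then $P(g_k)\to P(g)$ almost surely. The integrands under both
expectations are bounded by $1$, and
$|\log(1+is\cdot g_k)|\le\log(1+|s||g|)+\pi/2$. Dominated convergence completes
the proof.
\end{proof}

We close this section with the obstruction. It adapts the moment argument by
which Shanbhag (1988) proved the necessity part of Gindikin's theorem.

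\begin{prop}\label{obstruct}
Let $(P_0,\ldots,P_d)$ be a random probability vector with positive entries, let
$c>0$, and put
\[
G(z)=\E\Big(\sum_{j=0}^d\frac{P_j}{1+z_j}\Big)^c,\qquad \Re z_j>-1 .
\]
Suppose that a random vector $Z=(Z_0,\ldots,Z_d)$ satisfies
$\E e^{-i\omega\cdot Z}=G(i\omega)$ for all $\omega\in\R^{d+1}$. Then each $Z_j$
is almost surely non-negative, and $c\in\Lambda_d$.
\end{prop}

\begin{proof}
The function $G$ is holomorphic on its domain. Set all coordinates other than the
$j$-th equal to $0$. A characteristic function that extends analytically to a
strip containing the real axis is given by its Fourier integral in that strip
[Lukacs (1970, Theorem 7.1.1)]. Hence
\[
\E e^{-zZ_j}=\E\Big(1-P_j+\frac{P_j}{1+z}\Big)^c\qquad\text{for all } z>-1 .
\]
In particular $Z_j$ has moments of all orders. The right side stays bounded as
$z\to\infty$, so $Z_j\ge0$ almost surely.

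If $c\notin\Lambda_d$, then $k-1<c<k$ for an integer $1\le k\le d$.
Differentiating $G$ at $0$ once in each of $z_0,\ldots,z_k$ gives
\[
\E[Z_0\cdots Z_k]=c(c-1)\cdots(c-k)\,\E[P_0\cdots P_k]<0,
\]
which contradicts non-negativity.
\end{proof}

\section{A sum of squares identity}

This section is deterministic. Let $n\ge d+1$, and let $y_1,\ldots,y_n\in\R^d$ be
in \emph{general position}, meaning that any $d$ of them are linearly
independent. For $s\in\R^d$ put
\[
u_j(s)=\frac2{1+is\cdot y_j},\qquad
b_j(s)=1-u_j(s)=\frac{is\cdot y_j-1}{is\cdot y_j+1}.
\]
Then $|b_j|=1$, and $b_j^{-1}=\overline{b_j}$ is obtained from $b_j$ by replacing
$y_j$ with $-y_j$. For $A\subset[n]=\{1,\ldots,n\}$ write
$u_A=\prod_{j\in A}u_j$ and $b_A=\prod_{j\in A}b_j$.

Let $\cA$ be the family of sets $A$ for which $0$ lies in the convex hull of
$\{y_j:j\in A\}$. By general position, a convex combination of the $y_j$ that
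equals $0$ has at least $d+1$ positive coefficients. In particular $|A|\ge d+1$
for $A\in\cA$. Define
\[
Q(s)=Q(s;y_1,\ldots,y_n)=\sum_{A\in\cA}(-1)^{|A|-d-1}u_A(s).
\]

\begin{prop}\label{sos}
For $y_1,\ldots,y_n$ in general position, each $u_A$ with $|A|\ge d+1$ is
integrable on $\R^d$, and
\begin{equation}\label{soseq}
\sum_{A\subset[n],\ |A|\ge d+1}(-1)^{|A|-d-1}\int_{\R^d}u_A(s)\,ds
=\frac12\int_{\R^d}|Q(s)|^2\,ds .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: integrability.} Since $|u_j|\le2$, it suffices to take $|A|=d+1$.
Then $|u_A|=\prod_{j\in A}|u_{A\setminus\{j\}}|^{1/d}$. Each of these $d+1$
factors lies in $L^{d+1}(\R^d)$, as one sees by using $s\cdot y_k$,
$k\in A\setminus\{j\}$, as coordinates. H\"older's inequality gives $u_A\in L^1$.
It follows that $Q$ is integrable and bounded.

\emph{Step 2: a vanishing rule.} Let $A\subset[n]$, and suppose that signs
$\epsilon_j\in\{-1,1\}$ and a vector $v\ne0$ satisfy $\epsilon_j\,v\cdot y_j>0$
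for all $j\in A$. We claim that
\begin{equation}\label{vanish}
\int_{\R^d}F(s)\,ds=0\quad\text{for every integrable $F$ that is a polynomial in
$b_j^{\epsilon_j}$, $j\in A$.}
\end{equation}
For almost every $s'\in v^\perp$, the rational function $t\mapsto F(s'+tv)$ is
integrable on $\R$, and hence is $O(|t|^{-2})$ at infinity. Its only possible
poles are the points $t=(i-\epsilon_js'\cdot y_j)/(\epsilon_jv\cdot y_j)$, which
lie in the upper half-plane. Closing the contour in the lower half-plane shows
that its integral is $0$. Fubini's theorem gives \eqref{vanish}.

If $A\notin\cA$ is non-empty, separation of $0$ from the convex hull gives $v$
with $v\cdot y_j>0$ for all $j\in A$. So by \eqref{vanish} the terms with
$A\notin\cA$ contribute nothing, and the left side of \eqref{soseq} equals
$\int Q\,ds$. This number is real, because $Q(-s)=\overline{Q(s)}$.

\emph{Step 3: an expansion of $Q$ in the $b_j$.} The signs of $v\cdot y_1,\ldots,
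v\cdot y_n$ partition the vectors $v\in\R^d$ into relatively open convex cones
$\sigma$, called faces. One of the faces is $\{0\}$. For a union of faces $C$,
put $\chi(C)=\sum_{\sigma\subset C}(-1)^{\dim\sigma}$. This is the Euler
characteristic with compact supports. We use Euler's relation in two forms:
$\chi(C)=(-1)^d$ if $C$ is a non-empty open convex cone, and $\chi(C)=0$ if $C$
is a closed convex cone that is not a linear subspace.

For $A\subset[n]$ consider
\[
C_A=\{v\ne0:\ v\cdot y_j>0\ \text{for all } j\in A\},\qquad
C'_A=\{v\ne0:\ v\cdot y_j\ge0\ \text{for all } j\in A\}.
\]
There are three cases.
\begin{itemize}
\item If $A=\emptyset$, both sets equal $\R^d\setminus\{0\}$, so
$\chi(C_A)=\chi(C_A')=(-1)^d-1$.
\item If $A\ne\emptyset$ and $A\notin\cA$, then $C_A$ is a non-empty open convex
cone. The closed cone $C'_A\cup\{0\}$ contains each $v\in C_A$ but not $-v$.
Hence $\chi(C_A)=(-1)^d$ and $\chi(C'_A)=-1$.
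\item If $A\in\cA$, a vector in $C'_A$ would be orthogonal to at least $d+1$ of
the $y_j$, which is impossible. Both sets are empty.
\end{itemize}
Put $\kappa=(-1)^{d+1}$. In each case $\chi(C'_A)=\kappa\chi(C_A)$.

For a face $\sigma\ne\{0\}$ and $v\in\sigma$, let
$M(\sigma)=\{j:v\cdot y_j>0\}$ and $M'(\sigma)=\{j:v\cdot y_j\ge0\}$. Set
\[
V=\sum_{\sigma\ne\{0\}}(-1)^{\dim\sigma}b_{M(\sigma)},\qquad
V'=\sum_{\sigma\ne\{0\}}(-1)^{\dim\sigma}b_{M'(\sigma)} .
\]
We have $b_M=\sum_{A\subset M}(-1)^{|A|}u_A$. Moreover $A\subset M(\sigma)$ if
and only if $\sigma\subset C_A$, and likewise for $M'$ and $C'_A$. Therefore
\[
V=\sum_{A\subset[n]}(-1)^{|A|}\chi(C_A)\,u_A,\qquad
V'=\sum_{A\subset[n]}(-1)^{|A|}\chi(C'_A)\,u_A=\kappa V .
\]
Inserting the values of $\chi(C_A)$ gives
\[
V=-1-\kappa\sum_{A\notin\cA}(-1)^{|A|}u_A=-1-\kappa\,(b_{[n]}-\kappa Q),
\]
that is,
\begin{equation}\label{Qexp}
Q=1+\kappa\,b_{[n]}+V .
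\end{equation}
The complement of $M(\sigma)$ is $M'(-\sigma)$, and $|b_j|=1$. Hence
$\overline{b_{[n]}}\,V=\overline{V'}=\kappa\overline V$. Combined with
\eqref{Qexp}, this yields the symmetry
\begin{equation}\label{Qsym}
\kappa\,\overline{b_{[n]}}\,Q=\overline Q .
\end{equation}

\emph{Step 4: conclusion.} Multiply the conjugate of \eqref{Qexp} by $Q$ and use
\eqref{Qsym}. This gives
\begin{equation}\label{Qsq}
|Q|^2=Q+\overline Q+\sum_{\sigma\ne\{0\}}(-1)^{\dim\sigma}\,
Q\,\overline{b_{M(\sigma)}} .
\end{equation}
Fix $\sigma\ne\{0\}$. Put $\epsilon_j=-1$ for $j\in M(\sigma)$ and $\epsilon_j=1$
otherwise. The function $Q$ is a polynomial of degree at most one in each $b_j$.
Hence the integrable function $Q\,\overline{b_{M(\sigma)}}$ is a polynomial in
$b_1^{\epsilon_1},\ldots,b_n^{\epsilon_n}$.

Take $v_0\in\sigma$. Fewer than $d$ of the $y_j$ are orthogonal to $v_0$, and
these are linearly independent. So there is $v_1$ with $v_1\cdot y_j=1$ for each
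of them. For small $\delta>0$, the vector $v=-v_0+\delta v_1$ satisfies
$\epsilon_j\,v\cdot y_j>0$ for every $j\in[n]$. By \eqref{vanish},
$\int Q\,\overline{b_{M(\sigma)}}\,ds=0$. Integrating \eqref{Qsq} now gives
$\int|Q|^2ds=2\int Q\,ds$, which by Step 2 is \eqref{soseq}.
\end{proof}

\section{Real powers of a Cauchy--Stieltjes transform}

We first write $w^c$ as a positive combination of the polynomials that correspond
to the left side of \eqref{soseq}. With $\kappa=(-1)^{d+1}$ as before, put
\[
R_n(w)=\sum_{k=d+1}^n(-1)^{k-d-1}\binom nkw^k
=\kappa\Big[(1-w)^n-\sum_{k=0}^d\binom nk(-w)^k\Big].
\]

\begin{prop}\label{series}
Let $d<c<d+1$ and $\beta_n=|\binom cn|$. There is a constant $C$ such that,
whenever $|1-w|\le1$,
\[
w^c=\sum_{n\ge d+1}\beta_nR_n(w)\qquad\text{and}\qquad
\sum_{n\ge d+1}\beta_n|R_n(w)|\le C|w|^c .
\]
\end{prop}

\begin{proof}
We have $\beta_n=O(n^{-c-1})$. So the series
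$(1-z)^c=\sum_n(-1)^n\binom cnz^n$ and its first $d$ derivatives converge
absolutely on the closed unit disc. Evaluating them at $z=1$ gives
$\sum_n(-1)^n\binom cn\binom nk=0$ for $0\le k\le d$. Taking $z=1-w$, we may
therefore replace $(1-w)^n$ by $\kappa R_n(w)$ in the series. Now $R_n=0$ for
$n\le d$, and $\kappa(-1)^n\binom cn=\beta_n$ for $n\ge d+1$. This proves the
expansion.

The two expressions for $R_n$ give $|R_n(w)|\le e(n|w|)^{d+1}$ when $n|w|\le1$,
and $|R_n(w)|\le(1+e)(n|w|)^d$ when $n|w|>1$. Summing these against $n^{-c-1}$
gives the bound.
\end{proof}

\begin{prop}\label{power}
Let $Y$ be any random vector in $\R^d$ and let $c\in\Lambda_d$. Then there is a
random vector $X$ in $\R^d$ such that
\[
S_c[X]=\big(S_1[Y]\big)^c .
\]
The map $\law(Y)\mapsto\law(X)$ is weakly continuous.
\end{prop}

\begin{proof}
The function $S_1[Y]$ is continuous and has positive real part. If $Y_k\to Y$ in
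law, then $S_1[Y_k]^c\to S_1[Y]^c$ pointwise. By Proposition \ref{basic}(ii), the
set of laws of $Y$ for which $X$ exists is weakly closed, and $\law(X)$ is
continuous on it. We may therefore assume that $Y$ has a bounded density and that
$|Y|\le L$ for a constant $L$. Proposition \ref{basic}(iii) passes from $c$ to
$c+1$, and $c=1$ is trivial. We may therefore also assume that $d<c<d+1$.

\emph{Step 1: decay.} For $\omega=(t,s)\in\R\times\R^d$ put
$m(\omega)=\E|1+i(t+s\cdot Y)|^{-1}$. Then
\begin{equation}\label{decay}
m(\omega)\le C\,\frac{\log(2+|\omega|)}{1+|\omega|}.
\end{equation}
Indeed, $m\le1$. If $|t|\ge2L|s|$, then $|t+s\cdot Y|\ge|t|/2$ and $|t|$ is
comparable to $|\omega|$. Otherwise $|s|$ is comparable to $|\omega|$, and
$t+s\cdot Y$ has a density bounded by $C/|s|$ on an interval of length $2L|s|$.
Both cases give \eqref{decay}. Consequently $m^p$ is integrable on $\R^{d+1}$ for
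$p>d+1$, and $m(0,\cdot)^p$ is integrable on $\R^d$ for $p>d$. The same holds
with $Y-x$ in place of $Y$, for any fixed $x$.

\emph{Step 2: positivity.} For $x\in\R^d$ put
\[
\varphi_x=S_1[Y-x],\qquad I(x)=\int_{\R^d}\varphi_x(s)^c\,ds .
\]
The integral converges absolutely by Step 1. Let $Y_1,Y_2,\ldots$ be independent
copies of $Y$. The vectors $y_j=Y_j-x$, $j\le n$, are almost surely in general
position, and $\E u_A(s)=(2\varphi_x(s))^{|A|}$. Step 1 gives
$\E\int|u_A|\,ds<\infty$ when $|A|\ge d+1$. Taking expectations in
\eqref{soseq}, we find
\[
\int_{\R^d}R_n(2\varphi_x(s))\,ds
=\frac12\,\E\int_{\R^d}|Q(s;Y_1-x,\ldots,Y_n-x)|^2\,ds .
\]
Also $|1-2\varphi_x|=|\E b_1|\le1$. So Proposition \ref{series} applies to
$w=2\varphi_x(s)$, and its bound permits integration term by term. Thus
\begin{equation}\label{Ipos}
I(x)=2^{-c-1}\sum_{n\ge d+1}\beta_n\,
\E\int_{\R^d}|Q(s;Y_1-x,\ldots,Y_n-x)|^2\,ds\ \ge\ 0 .
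\end{equation}
It remains to show that a multiple of $I$ is the required density.

\emph{Step 3: a representation without a sign condition.} Consider the open cone
$\Omega=\{(a,h)\in\R\times\R^d:a>L|h|\}$ and its dual cone
$K=\{(\tau,\xi):|\xi|\le L\tau\}$. Put $e_0=(1,0)$. The function
\[
F(\zeta)=\Big(\E\,\frac1{\zeta\cdot(1,Y)}\Big)^c
\]
is holomorphic on $\Omega+i\R^{d+1}$, and $F(\lambda\zeta)=\lambda^{-c}F(\zeta)$
for $\lambda>0$. For $\eta\in\Omega$ we have
$|F(e_0+\eta+i\omega)|\le m(\omega)^c$. This bound is square integrable in
$\omega$, because $2c>d+1$.

We now use the Paley--Wiener theorem for tubes [Stein and Weiss (1971, Chapter
III, Theorem 3.1)]. It states that a holomorphic function on $\Omega+i\R^{d+1}$
whose $L^2$ norms on the slices $\eta+i\R^{d+1}$ are uniformly bounded is the
Laplace transform of a function in $L^2(K)$. Applied to $F(e_0+\cdot)$, it gives
a function $W$, vanishing off $K$, with $e^{-\tau}W(\tau,\xi)\in L^2(K)$ and
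\[
F(\zeta)=\int_Ke^{-\zeta\cdot(\tau,\xi)}\,W(\tau,\xi)\,d\tau\,d\xi,
\qquad\Re\zeta\in e_0+\Omega .
\]
The integral converges absolutely. Fix $\lambda>0$. The homogeneity of $F$ and
the uniqueness of Fourier transforms, used on $\Re\zeta=ae_0$ with $a$ large,
show that $W(\lambda\tau,\lambda\xi)=\lambda^{c-d-1}W(\tau,\xi)$ almost
everywhere. By Fubini's theorem there is a measurable function $\rho$, vanishing
for $|x|>L$, such that
\[
W(\tau,\tau x)=\frac{\tau^{c-d-1}}{\Gamma(c)}\,\rho(x)
\quad\text{for almost all }(\tau,x)\in(0,\infty)\times\R^d .
\]
Since $e^{-2\tau}W$ is integrable, so is $\rho$. Substitute $\xi=\tau x$ and
integrate over $\tau$. The result is
\begin{equation}\label{signed}
\Big(\E\,\frac1{a+is\cdot Y}\Big)^c=\int_{\R^d}(a+is\cdot x')^{-c}\rho(x')\,dx',
\qquad s\in\R^d,
\end{equation}
first for $\Re a>1$, and then for all $\Re a>0$ by homogeneity.

\emph{Step 4: identification of $\rho$.} Put
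$k(v)=(2\pi)^{d/2}\,\E\exp(-T_c^2|v|^2/2)$ for $v\in\R^d$. Since $c>d$,
\[
\gamma:=\int_{\R^d}k(v)\,dv=(2\pi)^d\,\E T_c^{-d}
=(2\pi)^d\,\frac{\Gamma(c-d)}{\Gamma(c)}<\infty .
\]
The Gaussian Fourier integral gives
$\int e^{-\delta^2|s|^2/2}(1+is\cdot v)^{-c}ds=\delta^{-d}k(v/\delta)$ for
$\delta>0$. Take $a=1-is\cdot x$ in \eqref{signed}, multiply by
$e^{-\delta^2|s|^2/2}$ and integrate over $s$. We obtain
\[
\int_{\R^d}e^{-\delta^2|s|^2/2}\varphi_x(s)^c\,ds
=\int_{\R^d}\delta^{-d}k\Big(\frac{x'-x}\delta\Big)\rho(x')\,dx' .
\]
As $\delta\to0$, the left side tends to $I(x)$ for every $x$, and the right side
tends to $\gamma\rho$ in $L^1(\R^d)$. Hence $\rho=I/\gamma$ almost everywhere,
and $\rho\ge0$ by \eqref{Ipos}. Taking $a=1$ and $s=0$ in \eqref{signed} shows
that $\rho$ is a probability density. Taking $a=1$ and general $s$ shows that a
vector $X$ with this density has the required transform.
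\end{proof}

\begin{rem}
By the continuation argument in Proposition \ref{basic}(i), Proposition
\ref{power} says that $\law(T_1,T_1Y)$ has a convolution power of each order
$c\in\Lambda_d$, namely $\law(T_c,T_cX)$. Proposition \ref{obstruct}, with
non-random weights, shows that no other positive order works for all $Y$ in
$\R^d$. This may be viewed as a multivariate counterpart of the theorem of Goldie
(1967) and Steutel (1967) that mixtures of exponential laws are infinitely
divisible. The case $d=1$ belongs to the theory of Stieltjes functions of one
variable, and we claim no priority for it.
\end{rem}

\section{The Markov--Krein identity with a real sample size}

We now apply Proposition \ref{power} to each realization of the Dirichlet
process.

\begin{thm}\label{main}
Let $P$ be a Dirichlet process with shape $\theta H$, where $\theta>0$ and $H$ is
any probability measure on $\yy$. Let $g:\yy\to\R^d$ satisfy \eqref{gcond}, and
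let $c>0$.
\begin{enumerate}
\item[(i)] If $c\in\Lambda_d$, there is a random vector $N_c$ in $\R^d$, unique in
law, such that for all $0<q\le\theta+c$ and all $s\in\R^d$,
\begin{align*}
\int(1+is\cdot P(g))^{-q}\,\cD(dP|\theta H)
&=\int e^{-is\cdot\mu(g)}\,\BG(d\mu|\theta H,\theta-q)\\
&=\int_0^1e^{-\psi(us)}\,\E(1+ius\cdot N_c)^{-c}\,\cB(du|q,\theta+c-q).
\end{align*}
Its law is determined by
\begin{equation}\label{Nc}
\E(1+is\cdot N_c)^{-c}
=\int\Big(\int_\yy\frac{P(dy)}{1+is\cdot g(y)}\Big)^c\,\cD(dP|\theta H).
\end{equation}
In particular, the factorization \eqref{factor} holds whenever
$q-\theta\in\Lambda_d$.
\item[(ii)] If $c\in\Lambda_d$ and $0<q\le\theta+c$, then
\begin{align}
\law\big(\mu_{\theta,\theta-q}(g)\big)
&=\law\big(U_{q,\theta+c-q}\,[\mu_\theta(g)+T_cN_c]\big),\label{lawBG}\\
\law\big(P(g)\big)
&=\law\big(U_{\theta,c}P(g)+(1-U_{\theta,c})N_c\big).\label{lawDP}
\end{align}
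\item[(iii)] Suppose that $c\notin\Lambda_d$ and that the support of
$H\circ g^{-1}$ consists of $d+1$ affinely independent points. Then there is no
random vector $N$ and no $q\in(0,\theta+c]$ for which \eqref{real} holds for all
$s$. No random vector satisfies \eqref{lawDP} in place of $N_c$.
\end{enumerate}
\end{thm}

\begin{proof}
The first equality in (i) is James's, and follows from
$\law(\mu_{\theta,\theta-q})=\law(T_qP)$.

Let $c>0$ be arbitrary and let $N$ be any random vector in $\R^d$. Put
$N^*=U_{\theta,c}P(g)+(1-U_{\theta,c})N$, with the three variables independent.
By \eqref{MK} and Proposition \ref{basic}(iii),
$e^{-\psi}S_c[N]=S_{\theta+c}[N^*]$. Since $U_{q,\theta+c-q}T_{\theta+c}$ has the
law of $T_q$, the right side of \eqref{real} equals $S_q[N^*](s)$. By Proposition
\ref{basic}(i), the following statements about $N$ are therefore equivalent:
\begin{enumerate}
\item[(a)] \eqref{real} holds for one $q\in(0,\theta+c]$;
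\item[(b)] $\law(N^*)=\law(P(g))$;
\item[(c)] \eqref{real} holds for all $q\in(0,\theta+c]$.
\end{enumerate}
Take $q=\theta+c$, apply Proposition \ref{euler} and cancel $e^{-\psi}$. This
shows that (a)--(c) are also equivalent to
\begin{enumerate}
\item[(d)] $S_c[N]$ equals the right side of \eqref{Nc}.
\end{enumerate}

Let $c\in\Lambda_d$. For a probability measure $\nu$ on $\R^d$, let
$\nu^{(c)}$ be the law given by Proposition \ref{power} when $\law(Y)=\nu$. The
map $\nu\mapsto\nu^{(c)}$ is continuous, hence measurable. We may thus define
\[
\law(N_c)=\int(P\circ g^{-1})^{(c)}\,\cD(dP|\theta H).
\]
This law satisfies (d), and it is the only one that does by Proposition
\ref{basic}(i). Now (c) gives statement (i), and (b) is \eqref{lawDP}. The second
equality in (i) says that the two sides of \eqref{lawBG} have the same
characteristic function. This proves (ii).

For (iii), let $y_0,\ldots,y_d$ be the support points and put $P_j=P(g=y_j)$.
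Suppose that $N$ satisfies (d). Continuing analytically as in Proposition
\ref{basic}(i), we get
\[
\E(1+it+is\cdot N)^{-c}
=\E\Big(\sum_{j=0}^d\frac{P_j}{1+it+is\cdot y_j}\Big)^c,
\qquad(t,s)\in\R\times\R^d .
\]
Let $\lambda_0,\ldots,\lambda_d$ be the barycentric coordinates of $N$ with
respect to $y_0,\ldots,y_d$. Put $Z_j=T_c\lambda_j$ and $\omega_j=t+s\cdot y_j$.
By affine independence, $\omega$ ranges over all of $\R^{d+1}$, and
$t+s\cdot N=\sum_j\lambda_j\omega_j$. The last display therefore reads
$\E e^{-i\omega\cdot Z}=G(i\omega)$. Proposition \ref{obstruct} shows that all
$\lambda_j\ge0$ almost surely and that $c\in\Lambda_d$. This proves (iii).
\end{proof}

\begin{rem}
When $c=n$ is an integer, the right side of \eqref{Nc} is
$\E\prod_{j\le n}(1+is\cdot g(Y_j))^{-1}$ with $Y_1,\ldots,Y_n$ iid $P$ given
$P$. Statement (i) then reduces to \eqref{James}.
\end{rem}

\begin{rem}
Suppose that the coordinates of $g$ are non-negative. Then so are those of $N_c$.
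This follows from \eqref{lawBG} with $q=\theta+c$, because $0$ belongs to the
support of $\mu_\theta(g)$. Taking Laplace transforms in \eqref{lawBG} shows that
$is$ may then be replaced in the first display of (i) by any $z\in[0,\infty)^d$.
\end{rem}

\section{What is a sample of non-integer size?}

For an integer $c$, identity \eqref{lawDP} says that averaging the posterior over
a sample of size $c$ returns the prior. The vector $N_c$ is the part of the
posterior functional that is carried by the observations. Theorem \ref{main}
shows that this decomposition persists for every real $c\ge d$, as long as only
$d$ functionals are examined. We first record the result for a finite partition,
which answers the question of Hitczenko and Letac (2014).

\begin{cor}
Let $d\ge1$, let $X$ be a Dirichlet$(a_0,\ldots,a_d)$ vector with all $a_j>0$,
and put $\theta=\sum_ja_j$. For $c>0$, there is a random probability vector $B$
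such that
\[
\law(X)=\law\big(U_{\theta,c}X+(1-U_{\theta,c})B\big)
\]
if and only if $c$ is an integer or $c>d$. That is, the quasi-Bernoulli law of
order $c$ with parameters $a_0,\ldots,a_d$ exists exactly for these $c$.
\end{cor}

\begin{proof}
Take $\yy=\{0,\ldots,d\}$ and $\theta H(\{j\})=a_j$. Let $g(0)=0$, and let $g(j)$
be the $j$-th unit vector of $\R^d$ for $j\ge1$. Then $P(g)$ has the law of
$(X_1,\ldots,X_d)$. Necessity is Theorem \ref{main}(iii). For sufficiency, let
$B$ be the vector of barycentric coordinates of $N_c$. These are non-negative by
the last paragraph of the proof of Theorem \ref{main}, and \eqref{lawDP} gives
the identity.
\end{proof}

The intersection of the sets $\Lambda_d$ is the set of positive integers.
Accordingly, for non-atomic $H$ the whole process admits only the decompositions
that come from actual samples.

\begin{cor}
Let $H$ be non-atomic and $q>\theta$. There is a random measure $\nu$,
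independent of $\mu_\theta$, with
$\law(\mu_{\theta,\theta-q})=\law(\mu_\theta+\nu)$ if and only if $q-\theta$ is
an integer.
\end{cor}

\begin{proof}
Sufficiency is the familiar posterior construction. If $q=\theta+n$, let
$(Y_1,\ldots,Y_n)$ have the marginal law of a sample from $P$, and put
$\nu=\sum_jE_j\delta_{Y_j}$ with independent standard exponential variables
$E_j$. Given the sample, $\mu_\theta+\nu$ is a gamma process with shape
$\theta H+\sum_j\delta_{Y_j}$. It is thus $T_q$ times an independent posterior
Dirichlet process. Averaging over the sample gives $\law(T_qP)$.

Conversely, suppose that $\nu$ exists. Put $c=q-\theta$ and choose an integer
$d>c$. Partition $\yy$ into sets $A_0,\ldots,A_d$ of positive $H$-measure. By
\eqref{eulerfin} with $f_j=1+i\omega_j$, the variables $Z_j=\nu(A_j)$ satisfy the
hypothesis of Proposition \ref{obstruct} with $P_j=P(A_j)$. Hence
$c\in\Lambda_d$. Since $c<d$, it is an integer.
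\end{proof}

Because Theorem \ref{main} allows any base measure, the factorization also
extends to the two-parameter Poisson--Dirichlet process with positive $\theta$.

\begin{cor}
Let $P_{\alpha,\theta}$ be the two-parameter Poisson--Dirichlet process with base
measure $H$, where $0<\alpha<1$ and $\theta>0$. Let $g:\yy\to\R^d$ be bounded and
measurable. If $q-\theta\in\Lambda_d$, there is a random vector $N$ in $\R^d$
such that, for all $s\in\R^d$,
\[
\E\big(1+is\cdot P_{\alpha,\theta}(g)\big)^{-q}
=\Big(\int_\yy(1+is\cdot g(y))^\alpha H(dy)\Big)^{-\theta/\alpha}\;
\E(1+is\cdot N)^{-(q-\theta)} .
\]
\end{cor}

\begin{proof}
By Pitman and Yor (1997, Proposition 22), the $(\alpha,\theta)$ weights are
obtained by splitting each of the $(0,\theta)$ weights according to an
independent $(\alpha,0)$ sequence. So $P_{\alpha,\theta}(g)$ has the law of the
mean of a Dirichlet process on $\R^d$ with total mass $\theta$ and compactly
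supported base measure $\law(P_{\alpha,0}(g))$ [see also James, Lijoi and
Pr\"unster (2008)]. Theorem \ref{main}(i) and \eqref{MK} give
\[
S_q[P_{\alpha,\theta}(g)]=S_\theta[P_{\alpha,\theta}(g)]\;S_{q-\theta}[N].
\]
The first factor on the right equals
$(\int(1+is\cdot g)^\alpha dH)^{-\theta/\alpha}$, by the two-parameter identity
of Tsilevich, Vershik and Yor (2001).
\end{proof}

\section*{Closing remarks}

The Dirichlet process enters the main argument only through Proposition
\ref{euler}. The positivity comes from Propositions \ref{sos} and \ref{power},
which concern a fixed configuration or a fixed law on $\R^d$. This is why the
threshold depends neither on $\theta$ nor on the number of values of $g$.

The set $\Lambda_d$ is exact for the class of all $\R^d$-valued integrands
satisfying \eqref{gcond}, and for each Dirichlet vector with $d+1$ components. A
particular pair $(H,g)$ may admit more values of $c$. For example, if $g$ takes
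its values in an affine subspace of dimension $k\ge1$, then every
$c\in\Lambda_k$ is admissible. We have not determined the admissible set of each
individual pair. Nor do we have a sampling scheme for $N_c$ that extends the
P\'olya urn to non-integer $c$. Formula \eqref{Ipos} may be a starting point for
one.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}\small

\item \textsc{Carlson, B. C.} (1977). \emph{Special Functions of Applied
Mathematics}. Academic Press, New York.

\item \textsc{Cifarelli, D. M. and Regazzini, E.} (1990). Distribution functions
of means of a Dirichlet process. \emph{Ann. Statist.} \textbf{18} 429--442.

\item \textsc{Diaconis, P. and Kemperman, J.} (1996). Some new tools for
Dirichlet priors. In \emph{Bayesian Statistics 5} 97--106. Oxford Univ. Press.

\item \textsc{Dolera, E. and Favaro, S.} (2026). On the mean and variance of the
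Pitman--Yor process: Cifarelli--Regazzini-type identities and inversion formulas.
arXiv:2608.10215.

\item \textsc{Feigin, P. D. and Tweedie, R. L.} (1989). Linear functionals and
Markov chains associated with Dirichlet processes. \emph{Math. Proc. Cambridge
Philos. Soc.} \textbf{105} 579--585.

\item \textsc{Ferguson, T. S.} (1973). A Bayesian analysis of some nonparametric
problems. \emph{Ann. Statist.} \textbf{1} 209--230.

\item \textsc{Gindikin, S. G.} (1975). Invariant generalized functions in
homogeneous domains. \emph{Funct. Anal. Appl.} \textbf{9} 50--52.

\item \textsc{Goldie, C.} (1967). A class of infinitely divisible random
variables. \emph{Proc. Cambridge Philos. Soc.} \textbf{63} 1141--1143.

\item \textsc{Hitczenko, P. and Letac, G.} (2014). Dirichlet and quasi-Bernoulli
laws for perpetuities. \emph{J. Appl. Probab.} \textbf{51} 400--416. Theorem
numbers refer to the preprint \emph{Perpetuity property of the Dirichlet
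distribution}, arXiv:1204.2315.

\item \textsc{James, L. F.} (2003). Functionals of Dirichlet processes, the Markov
Krein identity and Beta-Gamma processes. arXiv:math/0310012.

\item \textsc{James, L. F.} (2005). Functionals of Dirichlet processes, the
Cifarelli--Regazzini identity and Beta-Gamma processes. \emph{Ann. Statist.}
\textbf{33} 647--660.

\item \textsc{James, L. F., Lijoi, A. and Pr\"unster, I.} (2008). Distributions of
linear functionals of two parameter Poisson--Dirichlet random measures.
\emph{Ann. Appl. Probab.} \textbf{18} 521--551.

\item \textsc{Lijoi, A. and Regazzini, E.} (2004). Means of a Dirichlet process
and multiple hypergeometric functions. \emph{Ann. Probab.} \textbf{32}
1469--1495.

\item \textsc{Lo, A. Y. and Weng, C. S.} (1989). On a class of Bayesian
nonparametric estimates: II. Hazard rate estimates. \emph{Ann. Inst. Statist.
Math.} \textbf{41} 227--245.

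\item \textsc{Lukacs, E.} (1970). \emph{Characteristic Functions}, 2nd ed.
Griffin, London.

\item \textsc{Mergny, P.} (2026). Stability of the Markov--Krein transform under
classical convolutions. arXiv:2610.18436.

\item \textsc{Pitman, J. and Yor, M.} (1997). The two-parameter Poisson--Dirichlet
distribution derived from a stable subordinator. \emph{Ann. Probab.} \textbf{25}
855--900.

\item \textsc{Shanbhag, D. N.} (1988). The Davidson--Kendall problem and related
results on the structure of the Wishart distribution. \emph{Austral. J. Statist.}
\textbf{30A} 272--280.

\item \textsc{Stein, E. M. and Weiss, G.} (1971). \emph{Introduction to Fourier
Analysis on Euclidean Spaces}. Princeton Univ. Press.

\item \textsc{Steutel, F. W.} (1967). Note on the infinite divisibility of
exponential mixtures. \emph{Ann. Math. Statist.} \textbf{38} 1303--1305.

\item \textsc{Tsilevich, N. V., Vershik, A. M. and Yor, M.} (2001). Remarks on the
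Markov--Krein identity and quasi-invariance of the gamma process. \emph{Zap.
Nauchn. Sem. POMI} \textbf{283} 21--36. English translation in \emph{J. Math.
Sci.} \textbf{121} (2004) 2303--2310.

\end{list}

\end{document}
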